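# Difficult Made Easy: A Short Proof that the Nemhauser-Ullmann Algorithm Is Not Output-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the knapsack theorem of Nikoleit, Anand, Naredla and Röglin (2026): the running time of the Nemhauser-Ullmann algorithm is not polynomial in the size of its input and output. In our instance, all $2^n$ packings of the first $n$ items are Pareto-optimal, and $O(\log n)$ further items shrink the Pareto set to size $O(n^3)$. The proof consists of one identity and two exchanges. The resulting gap between the intermediate and final Pareto sets is optimal up to a polynomial factor.

## 1 Introduction

Dynamic programming is a standard way to compute the Pareto set of a bi-objective problem. For the knapsack problem, the algorithm of Nemhauser & Ullmann (1969) adds one item at a time and discards dominated packings as it goes. It runs in expected polynomial time on random inputs (Beier & Vöcking, 2004). However, adding an item can make the Pareto set smaller, so a small output need not mean a short computation. Röglin (2020, footnote 1) noted this, and reported knowing no instances with a polynomial final Pareto set and a superpolynomial intermediate one.

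Nikoleit et al. (2026) refined the output of an LLM-based search into $N$-item instances on which an intermediate Pareto set exceeds the final one by a factor of $N^{\Omega(\sqrt N)}$. Their Theorem 3.1 states that the algorithm is not output-polynomial. Their argument uses three lemmas, an exact description of the Pareto sets, and estimates of binomial sums. They also report an exponential bound from a different construction (Nikoleit, 2025, Corollaries 4.2.10 and 4.2.11). That part of the thesis was not available to us, so we cannot compare with its proof.

In this note, we prove the theorem from first principles, using an instance whose Pareto set never has to be determined exactly.

**Methodology.** We start with $n$ *heavy* items of almost equal weight and well-separated profits. We then append *light* items, which act as a binary counter. One unit of the counter pays for replacing a heavy item by a more profitable one, and the full counter is better than any single heavy item. Together, these facts force a Pareto-optimal packing to choose its heavy items greedily.

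The binary counter, the idea of trading it against the other items, and the use of perturbations $2^{-i}$ to separate profits all come from Nikoleit et al. (2026). What we change is the choice of heavy items, and with it the exchange argument. The weights of our heavy items are an affine function of their profits, as in the inverse strongly correlated benchmark instances (see Pisinger, 2005).

**Summary of Results.** Table 1 compares the bounds. Our final Pareto set has polynomial size, so the instances are of the kind described in Röglin's footnote.

| Construction | Largest intermediate size / final size | Final size |
|---|---|---|
| Nikoleit et al. (2026) | $N^{\Omega(\sqrt N)}$ | $2^{\Omega(N)}$ |
| Nikoleit (2025), as reported | exponential | not reported |
| This note | $\ge 2^N/(4N^5)$ | $\le 2N^3$ |
| Trivial upper bound | $2^N$ | |

*Table 1: Sizes of Pareto sets for instances with $N$ items.*

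**Why not Just a Large Ratio?** A superpolynomial ratio excludes running times linear in the output size and polynomial in the input size. If the output is itself exponential, a quadratic dependence on it remains possible, and this happens for the family of Nikoleit et al. (2026); see the Appendix. A polynomial bound on the output excludes every polynomial at once.

## 2 Problem and Notation

An *instance* is a list of $N$ items, each with a positive weight and a positive profit. We write $[J,I]$ for the list $J$ followed by the list $I$. A *packing* $A$ is a subset of the items, with totals $\operatorname{Weight}(A)$ and $\operatorname{Profit}(A)$. One packing *dominates* another if it is no heavier, no less profitable, and strictly better in one of the two respects. The undominated packings are called *Pareto-optimal* and form the *Pareto set*.

**Nemhauser-Ullmann Algorithm.** For $i=1,\dots,N$, the algorithm computes the Pareto set $\mathcal P_i$ of the first $i$ items. It takes each packing of $\mathcal P_{i-1}$ with and without item $i$, deletes the dominated ones, and keeps one representative for each pair of weight and profit. Its output is $\mathcal P_N$. We use only that its running time is at least $|\mathcal P_i|$ for every $i$.

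An algorithm is *output-polynomial* if its running time is bounded by a polynomial in the combined size of its input and output.

## 3 Construction and Key Result

### 3.1 The Instance

Let $n\ge2$ be a power of two, and put $M=2n^2$. For $i\in[n]=\{1,\dots,n\}$, define

$$
p_i=n^2+i-2^{-i},\qquad w_i=M+\frac{p_i}{M}.
$$

Writing weights above profits, the heavy and the light items are

$$
J=\left[\begin{pmatrix}w_1\\p_1\end{pmatrix},\dots,\begin{pmatrix}w_n\\p_n\end{pmatrix}\right],
\qquad
I=\left[\begin{pmatrix}1\\1\end{pmatrix},\begin{pmatrix}2\\2\end{pmatrix},\begin{pmatrix}4\\4\end{pmatrix},\dots,\begin{pmatrix}M/2\\M/2\end{pmatrix}\right].
$$

The instance is $[J,I]$. Since $0<p_i<n^2+n\le M-1$, we have

$$
p_i<M-1,\qquad M<w_i<M+1,\qquad p_{i+1}>p_i+1\quad(i<n). \tag{1}
$$

**Theorem 3.1.** *All $2^n$ packings of $J$ are Pareto-optimal for $J$, and their profits are distinct. The instance $[J,I]$ has at most $2n^2(n+1)$ Pareto-optimal packings. In particular, the Nemhauser-Ullmann algorithm is not output-polynomial.*

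**Proof.** *The Pareto set of $J$ is large.* A packing $S\subseteq[n]$ has profit

$$
P=n^2|S|+\sum_{i\in S}(i-2^{-i}).
$$

The sum lies in $[0,n^2)$, so $|S|=\lfloor P/n^2\rfloor$ and

$$
\operatorname{Weight}(S)=M\lfloor P/n^2\rfloor+P/M .
$$

Thus weight is a strictly increasing function of profit, and no packing of $J$ dominates another. The profits are distinct because $\lceil P\rceil-P=\sum_{i\in S}2^{-i}$ determines $S$.

*The Pareto set of $[J,I]$ is small.* By binary expansion, packings correspond bijectively to pairs $(S,t)$. Here $S\subseteq[n]$ is the set of heavy items, and $t\in\{0,\dots,M-1\}$ is both the total weight and the total profit of the light items. Suppose that $i\in S$ and $i+1\notin S$ for some $i<n$.

- If $t>0$, replace item $i$ by item $i+1$ and lower $t$ by one. By (1), the weight changes by $w_{i+1}-w_i-1<0$ and the profit by $p_{i+1}-p_i-1>0$.
- If $t=0$, replace item $i$ by all the light items. By (1), the weight changes by $M-1-w_i<0$ and the profit by $M-1-p_i>0$.

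In both cases $(S,t)$ is dominated. Hence a Pareto-optimal packing has $S=\{k+1,\dots,n\}$ for some $k\in\{0,\dots,n\}$, and there are at most $(n+1)M$ such packings.

*Running time.* Every weight and profit has $O(n)$ binary digits. So on $[J,I]$ both the input and the output have size polynomial in $n$, while the algorithm takes at least $|\mathcal P_n|=2^n$ steps. $\square$

### 3.2 Size of the Gap

The instance has $N=n+\log_2M$ items. Therefore

$$
|\mathcal P_n|=\frac{2^N}{M}\ge\frac{2^N}{2N^2},\qquad |\mathcal P_N|\le 2N^3,\qquad \frac{|\mathcal P_n|}{|\mathcal P_N|}\ge\frac{2^N}{4N^5}.
$$

An instance with $N$ items has only $2^N$ packings, so this ratio is optimal up to a polynomial factor.

## 4 Conclusion and Limitations

Logarithmically many items can collapse a Pareto set of maximum possible size to one of cubic size. The Nemhauser-Ullmann algorithm can therefore be as slow as exhaustive enumeration, up to a polynomial factor, even when its output is polynomial.

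**Limitations.**

- Like the original theorem, our result concerns the algorithm that processes the items in the given order. On the reordered list $[I,J]$, the same two exchanges bound every intermediate set by $(n+1)M$.
- We do not decide whether some other algorithm computes knapsack Pareto sets in output-polynomial time, a question listed as open by Röglin (2020).
- The results of Nikoleit et al. (2026) on bin packing, clustering and the gasoline problem are independent of their knapsack theorem and are not treated here.

## 5 Appendix

### 5.1 Output Size of the Earlier Instances

We justify the remark at the end of Section 1, which plays no part in the proof of Theorem 3.1.

The instance $\mathbb I_2$ in the appendix of Nikoleit et al. (2026) has $N=2n+k$ items, where $2^k\le n/2$. Of these, $n+k$ have profit equal to weight. The other $n$ have profits $2^k-1+2^{-i}$ for $i\in[n]$, and share the profit-to-weight ratio $\lambda=1-2^{-k}$.

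A packing containing all items of the first kind and any subset of the second kind maximizes $\operatorname{Profit}-\lambda\operatorname{Weight}$, so it is Pareto-optimal. The profits of these $2^n$ packings have distinct fractional parts. Hence $|\mathcal P_N|\ge2^n$, and

$$
\sum_{i=0}^{N-1}|\mathcal P_i|<2^{2n+k}\le n\,|\mathcal P_N|^2 .
$$

On a unit-cost RAM, the algorithm can be implemented in time $\Theta\bigl(\sum_{i=0}^{N-1}|\mathcal P_i|\bigr)$ (Röglin, 2020, Theorem 4). That family therefore has a superpolynomial ratio, but the running time on it is $O(n|\mathcal P_N|^2)$. Our heavy items avoid this obstruction because their profit-to-weight ratios are all different.
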